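# A Short Proof of the Wasserstein Rate for Empirical Measures in a Ball

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short proof of the bound of Yang, Zhang and Wang for the expected Wasserstein metric of order one between the uniform measure in a ball and its empirical measure. For $n$ independent points with any common law in the Euclidean unit ball of $\mathbb R^d$, we obtain the bounds $8n^{-1/d}$ for $d\ge3$ and $(4+\log n)n^{-1/2}$ for $d=2$. Apart from Kantorovich duality, the proof uses only integration along a segment and the variance of a sample mean. The version with an independent Poisson sample size follows, and a few more lines replace $\log n$ by $2\sqrt{\log n}$ in the plane.

**Keywords:** Wasserstein metric; empirical measure; optimal matching; Poisson process

**MSC:** 60B10; 60G57

## 1. Introduction

The main theorem of [1] concerns $n$ independent uniform points in the unit ball of $\mathbb R^d$. It states that the expected Wasserstein metric between their empirical measure and the uniform measure is $O(n^{-1/d})$ for $d\ge 3$ and $O(n^{-1/2}\log n)$ for $d=2$. Its Poisson version is needed in the study of the Ollivier curvature of random geometric graphs [2]. Following Talagrand [3], the proof in [1] passes to a matching problem, estimates a boundary layer, and decomposes each Lipschitz function into iterated convolutions. Our aim is a simpler proof.

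The rates themselves are classical; see [4–7]. The shortest proofs known to us are of two kinds. The dyadic proof, given concisely in [8, Section 2] and [9, Chapter 2], builds nested partitions and decomposes a test function or a coupling along them. It then estimates every cell, sums over cells and levels, and chooses a depth. The Fourier proof of Bobkov and Ledoux [10] transfers the problem to a torus, applies Parseval's identity, smooths with the heat kernel, and estimates a lattice sum. It also yields the sharp planar order $\sqrt{(\log n)/n}$, which that dyadic argument misses.

We instead spread the mass of each point uniformly over the ball, along straight lines. Under this motion, the empirical measure and its law arrive at the same measure, so their distance is controlled by the difference of the two fluxes. That difference is a centered sample mean. This approach has four advantages: (i) it needs no partition, covering, series expansion or boundary estimate; (ii) the decomposition of the test function is just the fundamental theorem of calculus; (iii) its only geometric input is that a copy of the ball shrunk by a factor $t$ towards one of its points stays inside and has relative volume $t^d$; and (iv) it gives constants bounded in $d$, as well as the sharp planar order. The complete argument consists of Lemma 1 and the proof of Theorem 1.

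The ingredients have well-known sources. Averaging over segments is the usual route to the Poincaré inequality in a convex set [11, Lemma 7.16], and the resulting kernel is of Bogovskiĭ's type [12]. Bounding a transport cost by the integral of a flux goes back to Beckmann [13]; for fluxes obtained by interpolating between two measures, see [14] and [15, Appendix E]. Averages over balls of growing radius appear in [1,3]. Second-moment estimates of a flux, obtained from the Poisson equation, are central to [16] and underlie [10]. Our contribution is the observation that, for the segment flux, the obvious bounds on size and support already prove the theorem. We have not found this argument in the literature.

Other recent work goes in directions that we do not pursue. In [17], Fourier multipliers give a short proof for metrics of any finite order, for densities on the torus that are bounded above and below. In [18], the partition method is optimized to obtain explicit constants. In [19], the exact asymptotic matching cost on the two-dimensional torus is determined.

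## 2. Preliminary Estimation

Throughout, $d\ge1$, $|\cdot|$ is the Euclidean norm, $B=B(0;1)$ is the closed unit ball of $\mathbb R^d$, and $\mu$ is the uniform probability measure in $B$. For a vector field $g$ on $B$, we write $\|g\|_p=(\int_B|g|^p\,d\mu)^{1/p}$. Logarithms are natural, and $\log_+s=\max\{\log s,0\}$.

**Definition 1.** For Borel probability measures $\mu_1,\mu_2$ in a closed ball, the Wasserstein metric $W(\mu_1,\mu_2)$ is the infimum of $\int|x-y|\,d\pi(x,y)$ over all couplings $\pi$ of $\mu_1$ and $\mu_2$.

Kantorovich duality [20, Remark 6.5] states that

$$
W(\mu_1,\mu_2)=\sup_f\int f\,d(\mu_1-\mu_2), \tag{1}
$$

where $f$ ranges over the 1-Lipschitz functions on the ball. It suffices to take $f\in C^1(\mathbb R^d)$ with $|\nabla f|\le1$. Indeed, composing with the nearest-point projection onto the ball and mollifying approximates any 1-Lipschitz function uniformly by such functions.

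**Definition 2.** For $x,z\in B$ and $0<t\le1$, let

$$
B_t^x=x+t(B-x),\qquad v_t^x(z)=\frac{z-x}{t^{d+1}}\,\mathbf 1_{B_t^x}(z).
$$

By convexity, $B_t^x\subset B$. Since $\mu(B_t^x)=t^d$ and $|z-x|\le 2t$ on $B_t^x$, we have

$$
|v_t^x|\le 2t^{-d},\qquad \|v_t^x\|_1\le2,\qquad \|v_t^x\|_2^2\le4t^{-d}. \tag{2}
$$

**Lemma 1 (Segment flux).** *Let $\mu_1,\mu_2$ be probability measures in $B$, and put $S_t(z)=\int_B v_t^x(z)\,d(\mu_1-\mu_2)(x)$. Then*

$$
W(\mu_1,\mu_2)\le\Big\|\int_0^1S_t\,dt\Big\|_1\le\int_0^1\|S_t\|_1\,dt .
$$

**Proof.** Let $f\in C^1(\mathbb R^d)$ with $|\nabla f|\le 1$, and let $x\in B$. Integrating along the segment from $x$ to $y$ and substituting $z=x+t(y-x)$ gives

$$
\int_B f\,d\mu-f(x)=\int_0^1\!\!\int_B\nabla f\big(x+t(y-x)\big)\cdot(y-x)\,d\mu(y)\,dt=\int_0^1\!\!\int_B\nabla f(z)\cdot v_t^x(z)\,d\mu(z)\,dt .
$$

Integrate in $x$ against $\mu_2-\mu_1$. The constant $\int_B f\,d\mu$ drops out, and Fubini's theorem applies because $\|v_t^x\|_1\le2$. Hence

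$$
\int_B f\,d(\mu_1-\mu_2)=-\int_B\nabla f\cdot\Big(\int_0^1S_t\,dt\Big)\,d\mu\le\Big\|\int_0^1S_t\,dt\Big\|_1 .
$$

Now use (1) and the triangle inequality. □

## 3. Main Results and Proofs

Our bounds are expressed through the elementary integral

$$
R_d(s)=\int_0^1\min\Big\{4,\frac{2}{\sqrt{s\,t^d}}\Big\}\,dt,\qquad s>0,
$$

which is nonincreasing in $s$. For $s\ge1$, splitting at $t=s^{-1/d}$ gives $R_d(s)\le 4s^{-1/d}+2s^{-1/2}\int_{s^{-1/d}}^1t^{-d/2}\,dt$, and so

$$
R_d(s)\le
\begin{cases}
4s^{-1/2}, & d=1,\\[2pt]
(4+\log_+s)\,s^{-1/2}, & d=2,\\[2pt]
\big(4+\frac4{d-2}\big)\,s^{-1/d}, & d\ge3.
\end{cases} \tag{3}
$$

These bounds also hold for $s<1$, because $R_d\le4$.

**Theorem 1.** *Let $X_1,\dots,X_n$ be independent random variables with a common law $\nu$ in $B$, where $n\ge1$, and let $m_n=\frac1n\sum_{i=1}^n\delta_{X_i}$. Then*

$$
E[W(m_n,\nu)]\le R_d(n).
$$

*In particular, this expectation is at most $(4+\log n)n^{-1/2}$ for $d=2$ and at most $8n^{-1/d}$ for $d\ge3$.*

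**Proof.** Apply Lemma 1 to $m_n$ and $\nu$. Then

$$
S_t(z)=\frac1n\sum_{i=1}^n\Big(v_t^{X_i}(z)-E\big[v_t^{X_i}(z)\big]\Big)
$$

is a mean of independent centered vectors, so $E|S_t(z)|^2\le\frac1nE|v_t^{X_1}(z)|^2$. By (2) and the Cauchy–Schwarz inequality,

$$
\|S_t\|_1\le4\qquad\text{and}\qquad E\|S_t\|_1\le\big(E\|S_t\|_2^2\big)^{1/2}\le\frac{2}{\sqrt{n\,t^d}} .
$$

Integrate the smaller of the two bounds over $t\in(0,1]$. □

The case $\nu=\mu$ gives Theorem 1 of [1]. We now derive the remaining results of that paper, starting with a ball $B(x;\delta)$ of center $x$ and radius $\delta>0$.

**Corollary 1.** *If $X_1,\dots,X_n$ are independent with a common law $\nu$ in $B(x;\delta)$, then $E[W(m_n,\nu)]\le\delta R_d(n)$.*

**Proof.** The map $y\mapsto(y-x)/\delta$ sends $B(x;\delta)$ onto $B$ and divides all distances, and hence $W$, by $\delta$. □

Next, let the sample size be random. For the empty sample, $m_0$ may be any fixed probability measure in the ball. The bounds then also hold if the empty sample is assigned cost zero, as in the computation in [1].

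**Theorem 2.** *Let $X_1,X_2,\dots$ be independent with a common law $\nu$ in $B$. Let $N$ be independent of this sequence and Poisson distributed with mean $\lambda>0$. Then*

$$
E[W(m_N,\nu)]\le R_d(\lambda/2).
$$

*In particular, for $\lambda=(1+\alpha_n)n$ with $\alpha_n\ge0$, this expectation is $O(n^{-1/2}\log n)$ for $d=2$ and $O(n^{-1/d})$ for $d\ge3$.*

**Proof.** For every $k\ge0$, we have $E[W(m_k,\nu)]\le R_d\big(\frac{k+1}2\big)$. For $k\ge1$ this follows from Theorem 1, and for $k=0$ from $W\le2\le R_d(1/2)$. Moreover,

$$
E\sqrt{\frac2{N+1}}\le\Big(E\,\frac2{N+1}\Big)^{1/2}=\Big(\frac{2(1-e^{-\lambda})}{\lambda}\Big)^{1/2}\le\sqrt{\frac2\lambda}.
$$

Condition on $N$. Since the expectation of a minimum is at most the minimum of the expectations,

$$
E[W(m_N,\nu)]\le\int_0^1\min\Big\{4,\;2t^{-d/2}\,E\sqrt{\tfrac2{N+1}}\Big\}\,dt\le R_d(\lambda/2).
$$

The last assertion follows from $\lambda\ge n$ and (3). □

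**Corollary 2.** *Let $X_1,X_2,\dots$ be independent with a common law $\nu$ in $B(x;\delta)$. Let $N$ be independent of this sequence and Poisson distributed with mean $(1+\alpha_n)n\delta^d$, where $\alpha_n\ge0$. Then*

$$
E[W(m_N,\nu)]\le
\begin{cases}
\big(4+\log_+(n\delta^2/2)\big)\,(2/n)^{1/2}, & d=2,\\[2pt]
8\,(2/n)^{1/d}, & d\ge3.
\end{cases}
$$

**Proof.** Rescaling as in Corollary 1 and applying Theorem 2 gives the bound $\delta R_d(n\delta^d/2)$. Now use (3). □

Finally, taking the variance after integrating in $t$ improves the planar bound. This recovers the upper bound of Ajtai, Komlós and Tusnády [5], which was extended to arbitrary laws in [6] and reproved in [10].

**Theorem 3.** *Under the assumptions of Theorem 1 with $d=2$,*

$$
E[W(m_n,\nu)]\le\frac{4+2\sqrt{\log n}}{\sqrt n}.
$$

**Proof.** Put $r=n^{-1/2}$ and $V^x=\int_r^1v_t^x\,dt$. The first two bounds in (2) give $\int_B|v_s^x|\,|v_t^x|\,d\mu\le4t^{-2}$. Therefore,

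$$
\|V^x\|_2^2=2\int_r^1\!\!\int_r^t\!\int_B v_s^x\cdot v_t^x\,d\mu\,ds\,dt\le8\int_r^1\frac{dt}t=4\log n .
$$

With $S_t$ as in the proof of Theorem 1, the field $\int_r^1S_t\,dt$ is the centered mean of the independent fields $V^{X_i}$. Lemma 1 and the same variance bound yield

$$
E[W(m_n,\nu)]\le\int_0^rE\|S_t\|_1\,dt+\Big(E\Big\|\int_r^1S_t\,dt\Big\|_2^2\Big)^{1/2}\le4r+2\sqrt{\frac{\log n}n}.\qquad\square
$$

## 4. Conclusions

Both theorems and both corollaries of [1] follow from one identity and one variance bound. The estimates hold for every sample size and every law in the ball, and Theorems 1 and 2 include $d=1$, which the method of [1] does not cover. The matching estimates on which [1] relies are not used here; they are recovered in Appendices A and B.

For $d\ge3$, the asymptotic constant $5+2d+32\sqrt2$ of [1] is replaced by $4+4/(d-2)$. For a Euclidean ball of diameter one, this becomes $2+2/(d-2)$, whereas the corresponding constants in [18] tend to $4$ as $d\to\infty$. We do not claim that our constants are optimal. The argument rests on (1), and we have not treated Wasserstein metrics of higher order.

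## Appendix A. The Lower Bound for Optimal Matching

Let $X_1,\dots,X_n,Y_1,\dots,Y_n$ be independent with law $\mu$, and let $M_n=\min_\sigma\sum_{i=1}^n|X_i-Y_{\sigma(i)}|$, where $\sigma$ ranges over permutations. We use the standard volume argument, as in [1,8]. The function $g(y)=\min_i|y-X_i|$ satisfies $\mu(g\le t)\le nt^d$, so

$$
\int_Bg\,d\mu\ge\int_0^{n^{-1/d}}(1-nt^d)\,dt=\frac d{d+1}\,n^{-1/d}.
$$

This function is 1-Lipschitz and vanishes at every $X_i$, and $M_n\ge\sum_jg(Y_j)$. Hence

$$
W(m_n,\mu)\ge\frac d{d+1}\,n^{-1/d},\qquad E[M_n]\ge\frac d{d+1}\,n^{1-1/d}. \tag{A1}
$$

In particular, for the uniform law and $d\ge3$, Theorem 1 is sharp up to a factor independent of $n$ and $d$.

## Appendix B. The Upper Bound for Optimal Matching

Let $m_n'$ be the empirical measure of $Y_1,\dots,Y_n$. By Birkhoff's theorem, every doubly stochastic matrix is a convex combination of permutation matrices, so $M_n=nW(m_n,m_n')$. The triangle inequality through $\mu$ and Theorem 1 give

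$$
E[M_n]\le2nR_d(n)\le
\begin{cases}
(8+2\log n)\,n^{1/2}, & d=2,\\[2pt]
16\,n^{1-1/d}, & d\ge3.
\end{cases} \tag{A2}
$$

Together, (A1) and (A2) imply all the inequalities in Lemma 1 of [1].
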